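# The Price of Label Noise under Clean-Label Injections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential prediction with abstention when an adaptive adversary injects points into an i.i.d. stream from an unknown distribution and the labels are noisy. In PAC and online learning, a binary class that is learnable without noise is also learnable agnostically. We show that this principle fails under injections, and we determine the exact worst-case price of noise.

If the flip probabilities are known to lie in an interval of width $\delta$, every realizably learnable class can be learned with $\delta T+o(T)$ excess mistakes and $o(T)$ abstentions on i.i.d. points. The term $\delta T$ is optimal, including its constant, for a class of VC dimension 2 whose realizable error is $O(\sqrt{T\log T})$. Thus Random Classification Noise of known rate never affects learnability, while any uncertainty about the rate, or any positive amount of Massart noise, can destroy it. A second class of VC dimension 2 is learnable under all Massart and Tsybakov conditions, but not agnostically. The lower bounds are information-theoretic.

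# 1 Introduction

## 1.1 Introduction

Suppose a learner can withstand any number of correctly labeled adversarial points. Can a little label noise, which the adversary does not even control, make its task impossible? Could it matter whether the noise rate is known to be 1%, or only known to be either 1% or 2%? We show that the answer to both questions is yes.

Our setting is the injection model of Goel, Hanneke, Moran and Shetty [GHMS23], in which abstaining on injected points is free. Heinzler [Hei25] added noisy labels to this model and analyzed thresholds under Random Classification Noise (RCN) and Massart noise, with a known marginal. That work asks how to proceed to general classes, to Tsybakov noise and to the agnostic case. We study how far such an extension can go when the marginal is unknown and the adversary is adaptive. There are three results.

1. **A reduction for all classes** (Theorem 3.1). Any learner with sublinear realizable error can be converted into one that tolerates flip probabilities in $[\eta_-,\eta_+]$. It makes $(\eta_+-\eta_-)T+o(T)$ excess mistakes and has sublinear abstention error.
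2. **A matching lower bound** (Theorem 3.5). For a realizably learnable class $\mathcal F_1$, the term $(\eta_+-\eta_-)T$ is necessary, even if the noise is promised to be RCN with one of the two rates $\eta_\pm$.
3. **A second separation** (Theorem 3.9). A class $\mathcal F_2$ is learnable whenever labels are flipped with probability at most $1/2$, but it is not agnostically learnable.

The noise models of [Hei25] therefore give at least three different notions of learnability:

| Learnable? | Realizable | RCN, known rate | RCN of unknown rate, Massart, Tsybakov | Agnostic |
|---|---|---|---|---|
| $\mathcal F_1$ | yes | yes | no | no |
| $\mathcal F_2$ | yes | yes | yes | no |

The first two columns agree for every class.

## 1.2 Overview

Chapter 2 constructs the two classes and learns them without noise. Chapter 3 introduces noise and proves the three results in the order above. Apart from standard tail bounds and the $\varepsilon$-net theorem, the only external result we use is a Ramsey theorem of Evans, Hubička and Nešetřil. Chapter 4 lists what remains open.

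# 2 Realizable Setting

## 2.1 Literature for the Realizable Setting

### 2.1.1 Setting

Let $\mathcal F$ be a class of binary functions on $\mathcal X$, and let $T\ge2$ be a known horizon. An *instance* consists of a distribution $\mathcal D$ on $\mathcal X$, a target $f^*\in\mathcal F$ and an adversary, all fixed before the game and hidden from the learner. The adversary knows $\mathcal D$, $f^*$, the learner's algorithm and the whole past. Both players may randomize.

In round $t$, the adversary either injects a point $x_t$ or declares the round *clean*. In the latter case $x_t$ is then drawn independently from $\mathcal D$. The learner sees $x_t$, outputs $\hat y_t\in\{0,1,\perp\}$ and receives a label $y_t$. In this chapter $y_t=f^*(x_t)$. The learner is never told which rounds were clean.

**Objective.** The misclassification and abstention errors are

$$
\mathrm{Mis}_T=\sum_{t:\ \hat y_t\ne\perp}\big(\mathbf 1\{\hat y_t\ne y_t\}-\mathbf 1\{f^*(x_t)\ne y_t\}\big),\qquad
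\mathrm{Abs}_T=\#\{t\text{ clean}:\hat y_t=\perp\}.
$$

A class is *learnable* if there are learners for which both expectations are at most $o(T)$, uniformly over instances.

**Notation.** We identify a hypothesis with its set of positive points. In a directed graph, $N^+(x)$ and $N^-(x)$ are the out- and in-neighborhood of $x$. Two points are *adjacent* if an arc joins them in either direction. The symbol $\tilde O$ hides powers of $\log T$. All learners are assumed measurable.

### 2.1.2 Related Work

**On Adversarial Injections.** Every VC class is learnable if $\mathcal D$ is known [GHMS23], or if the adversary is oblivious [YB26]. Sharper rates for both cases appear in [BEG+26]. For unknown $\mathcal D$ and adaptive adversaries, learnability has been proved under structural assumptions [GHMS23, Hei25, EG26, YB26, BEG+26, Mon26]. With unknown $\mathcal D$, an error of order $\sqrt T$ is unavoidable already in VC dimension 1 [EG26].

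## 2.2 Results in the Realizable Setting

### 2.2.1 Two Classes of VC Dimension 2

In our classes, a single positive point says little about the target. Two positive points, however, determine all ancestors of the earlier one.

**Definition 2.1.** A *pedigree* is a finite set $W$ equipped with

- an asymmetric relation $\to$, whose pairs are the *arcs*;
- a set of unordered pairs of distinct non-adjacent points, called *rivals*, such that two rivals never have a common out-neighbor;
- a set $\sigma(x,u)\subseteq W$ for every ordered pair $(x,u)$ that is an arc or a pair of rivals.

A set $h\subseteq W$ is a *lineage* if

1. the relation $\to$ is transitive on $h$;
2. $\sigma(x,u)=h\cap N^-(x)$ for every arc $x\to u$ in $h$;
3. any two distinct non-adjacent points $x,u\in h$ are rivals with $\sigma(x,u)=h$.

A pedigree is *strict* if it has no rivals and, for every arc $x\to u$, we have $\sigma(x,u)=N^-(x)\cap N^-(u)$ and the set $\sigma(x,u)\cup\{x,u\}$ is a lineage.

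**Definition 2.2.** Let $\mathcal X_1$ be the disjoint union of all pedigrees, one from each isomorphism class, and let $\mathcal F_1$ be the set of their lineages. Define $\mathcal X_2\subseteq\mathcal X_1$ and $\mathcal F_2\subseteq\mathcal F_1$ in the same way from the strict pedigrees.

Both domains are countable. Both classes contain the empty set and all singletons.

**Lemma 2.3.** $\mathcal F_1$ and $\mathcal F_2$ have VC dimension 2.

*Proof.* A single arc with $\sigma=\emptyset$ is a strict pedigree, and its two points are shattered. Now take three points of a lineage $h$. If two of them are rivals, every lineage containing these two equals $h$. Otherwise the points form a chain $z\to x\to u$, and every lineage containing $x$ and $u$ contains $z\in\sigma(x,u)$. In neither case are the three points shattered. ∎

### 2.2.2 A Structure Based Algorithm

**Theorem 2.4.** On every realizable instance for $\mathcal F_1$, and hence for $\mathcal F_2$, Algorithm 1 with $\alpha\ge\ln T$ satisfies

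$$\mathrm{Mis}_T\le 2T/\alpha+2,\qquad \mathbb E(\mathrm{Abs}_T)=O(\alpha\log T).$$

In particular, both errors can be made $O(\sqrt{T\log T})$.

Like the learners of [GHMS23, Hei25, EG26], the algorithm takes a risk only when enough earlier points can pay for a mistake.

> **Algorithm 1.** Let $Y$ be the set of positive points seen so far. If $Y$ contains two rivals $x,u$, predict according to $\sigma(x,u)=f^*$.
>
> Otherwise $Y$ is a chain. If $|Y|\le1$, put $Y'=Y$ and $C=\mathcal X_1$. If $|Y|\ge2$, let $v\to v'$ be the last two points of the chain and put
> $$Y'=\sigma(v,v')\cup\{v,v'\},\qquad C=\bigcap_{z\in Y'\setminus\{v'\}}N^+(z).$$
> Call a round $s<t$ a *witness* if $x_s\in C$ and $x_t\not\to x_s$. Apply the first rule that fits.
> 1. If $x_t\in Y'$, predict 1.
> 2. If $x_t\notin C$, predict 0.
> 3. If there are at least $\alpha$ witnesses, predict 0.
> 4. Abstain.

*Proof. Misclassification error.* We have $Y\subseteq Y'\subseteq f^*$, so rule 1 never errs. Suppose rule 2 errs. Then $x_t\in f^*$ is neither $v$ nor a predecessor of $v$, since those lie in $Y'$. It is not a successor of $v$ either, since those lie in $C$ by transitivity. So $x_t$ is a rival of $v$, and no further mistakes occur.

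Hence all mistakes but at most one come from rule 3 and leave $Y$ a chain. They occur at distinct points. While $Y$ is a chain, $v$ only moves forward, so $C$ only shrinks.

Group these mistakes into consecutive pairs. Let $x\to x'$ be the two points of one pair, whichever arrived first. After both rounds we have $x=v$ or $x\to v$, so $C\subseteq N^+(x)$. The points of all witnesses used for $x$ have therefore left $C$ for good. This removes at least $\alpha$ new rounds for each pair, so there are at most $T/\alpha$ pairs.

*Abstention error.* The set $C$ is either $\mathcal X_1$ or one of the finitely many sets

$$C_v=N^+(v)\cap\bigcap_{z\in f^*\cap N^-(v)}N^+(z),\qquad v\in f^*.$$

Two such sets are nested if their indices are adjacent, and disjoint if their indices are rivals. Allocating intervals along this nesting gives a map $\psi:[0,1]\to\mathcal X_1$ that sends Lebesgue measure to $\mathcal D$ and makes every $\psi^{-1}(C_v)$ an interval. Write the clean points as $\psi(\xi_1),\psi(\xi_2),\dots$ with independent uniform $\xi_i$.

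Fix $1\le n<T$ and consider the at most $n^2$ grid intervals $I=(i/n,j/n)$. For $\xi\in I$ put

$$V_I(\xi)=\{\xi'\in I:\psi(\xi)\not\to\psi(\xi')\},\qquad Z_I=\{\xi\in I:|V_I(\xi)|<8\alpha/n\}.$$

By asymmetry, at least half of the pairs in $Z_I\times Z_I$ are not mapped to arcs. Thus $|Z_I|^2/2\le 8\alpha|Z_I|/n$, which gives $|Z_I|\le16\alpha/n$.

Call $\xi$ *unlucky* if, for some $I$, it lies in $I\setminus Z_I$ and fewer than $\alpha$ of $\xi_1,\dots,\xi_n$ fall in $V_I(\xi)$. By Chernoff's bound, a fixed $\xi$ is unlucky with probability at most $n^2e^{-3\alpha}\le1/T$.

In the $(n+1)$-th clean round, $C$ is determined before $\xi_{n+1}$ is drawn. The largest grid interval $I\subseteq\psi^{-1}(C)$, possibly empty, misses length at most $2/n$. If the learner abstains, then $\xi_{n+1}$ lies in this missing part, lies in $Z_I$, or is unlucky. This has probability at most $(16\alpha+2)/n+1/T$. Summing over $n$ proves the claim. ∎

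**Remark.** The abstention bound uses that the sets $C_v$ are fixed before the clean points are drawn. With noise, the adversary can imitate a target that was chosen after seeing them.

# 3 Agnostic Setting

## 3.1 Literature for the Agnostic Setting

### 3.1.1 Setting

Following [Hei25], an instance now also contains a fixed function $\eta:\mathcal X\to[0,1]$. In every round, clean or injected, $y_t$ is $f^*(x_t)$ flipped with probability $\eta(x_t)$, using a fresh coin. We call a quantity of round $t$ *predictable* if it is determined by the instance and by what happens before this coin is tossed.

**Noise models.**

- *Agnostic:* $\eta$ is arbitrary, subject to $f^*$ minimizing the error under $\mathcal D$.
- *Benign:* $\eta(x)\le1/2$ for all $x$. Tsybakov noise is the special case in which $\mathcal D$ gives little mass to points with $\eta(x)$ near $1/2$.
- *Massart:* $\eta(x)\le\eta_+<1/2$ for all $x$.
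- *RCN:* $\eta$ is constant.

Learnability under a noise model is defined as before, uniformly over its instances.

Two conventions of [Hei25] differ from ours. First, the errors of $f^*$ are subtracted there on abstained rounds as well, which can only decrease $\mathrm{Mis}_T$. Second, injections must lie in the support of $\mathcal D$. Theorems 3.1, 3.5 and 3.9 hold under either choice of conventions.

### 3.1.2 Related Work

**On Agnostic Learning.** Realizable and agnostic learnability coincide for binary PAC learning, for online learning [BPS09] and in many other models [HKLM22]. For halfspaces with Massart noise, error $\eta_++\varepsilon$ is achievable efficiently [DGT19], while approaching the optimal error is hard for statistical query algorithms [DK22]. Corollary 3.8 has a similar form, but it involves no computational restriction.

**On Injections with Noise.** The closest result after [Hei25] is due to Montasser [Mon26]. It gives sublinear errors for arbitrary labels, unknown $\mathcal D$ and adaptive adversaries, provided the class has small bracketing numbers with brackets from a VC class. This covers halfspaces and threshold networks. Theorem 3.1 needs no structural assumption. Our lower bounds show that realizable learnability cannot replace the bracketing assumption.

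## 3.2 Results in the Agnostic Setting

### 3.2.1 Learning with a Known Noise Rate

**Theorem 3.1.** Let $\mathcal F$ be any class and $\rho\in[1/T,1/2]$. Suppose some learner has $\mathbb E(\mathrm{Mis}_T+\mathrm{Abs}_T)\le\rho T$ on all realizable instances. Then for all $0\le\eta_-\le\eta_+\le1/2$ there is a learner such that, whenever $\eta$ takes values in $[\eta_-,\eta_+]$,

$$
\mathbb E(\mathrm{Mis}_T)\le(\eta_+-\eta_-)T+O\big(T\rho^{1/5}\log\tfrac2\rho\big),\qquad
\mathbb E(\mathrm{Abs}_T)=O\big(T\rho^{1/5}\log\tfrac2\rho\big).
$$

In particular, for every known rate below $1/2$, a class is learnable under RCN if and only if it is learnable in the realizable setting.

We use the following standard form of the Azuma–Hoeffding inequality.

**Lemma 3.2.** Let $\zeta_s\in[-1,1]$ be determined by the end of round $s$, with nonpositive mean conditionally on everything before the noise coin of that round. Let $v_s\in[0,1]$ be predictable and nonzero in at most $b$ rounds. Then for $\Delta>0$,

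$$P\Big(\exists t:\ \sum_{s\le t}v_s\zeta_s>\Delta\Big)\le e^{-\Delta^2/(2b)}.$$

The first step replaces the true labels by a small amount of advice, adapting the expert construction of [BPS09].

**Lemma 3.3.** Under the assumption of Theorem 3.1, there are deterministic rules $E_\omega$, indexed by $\omega\in\{0,1,*\}^T$, and weights $w_\omega$ summing to 1, with the following properties. The output of $E_\omega$ in round $t$ depends only on $x_1,\dots,x_t$ and $\omega_1,\dots,\omega_t$. Moreover, for every noisy instance and every learner playing it, there is a random word $\omega^*$ with predictable letters such that

1. $E_{\omega^*}$ outputs $f^*(x_t)$ in every clean round, and $f^*(x_t)$ or $\perp$ in every other round;
2. $\mathbb E\log_2(1/w_{\omega^*})\le4\rho T\log_2(2/\rho)$.

*Proof.* Let $L$ be the realizable learner. For a labeled history $\Lambda$ and a point $x$, let $L'(\Lambda,x)$ be a most likely output of $L$. It has probability at least $1/3$.

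The rule $E_\omega$ maintains a history $\Lambda$, initially empty. In round $t$ it outputs $\omega_t$ if $\omega_t\ne*$, and $L'(\Lambda,x_t)$ otherwise. If the output is a label, it appends $x_t$ with that label to $\Lambda$.

Define $\omega^*$ recursively. Put $\omega^*_t=f^*(x_t)$ if $L'(\Lambda,x_t)=1-f^*(x_t)$, or if the round is clean and $L'(\Lambda,x_t)=\perp$. Otherwise put $\omega^*_t=*$. Property 1 holds, and $\Lambda$ is always labeled by $f^*$.

The history $\Lambda$ can be generated by a realizable adversary with the same $\mathcal D$ and $f^*$. This adversary simulates the noisy game privately. It requests a clean point whenever the simulation does, and it passes on an injection $x$ exactly when $L'(\Lambda,x)\ne\perp$. At the end it fills the remaining rounds with clean points.

This adversary ignores the outputs of $L$. Hence every letter of $\omega^*$ other than $*$ marks a round in which $L$ incurs an error with conditional probability at least $1/3$. The expected number of such letters is therefore at most $3\rho T$.

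Give a word with $k$ such letters the weight $(\rho/2)^k(1-\rho)^{T-k}$. Then

$$\mathbb E\log_2(1/w_{\omega^*})\le3\rho T\log_2(2/\rho)+2\rho T\le4\rho T\log_2(2/\rho).\qquad∎$$

The second step removes the advice. A *plan* is a deterministic rule that sees $x_1,\dots,x_t$ and then either stays silent or *proposes* a label on one of $J$ *accounts*. Algorithm 2 combines finitely many plans. As in [YB26, BEG+26], it favors plans that are willing to predict. In addition, it tracks the losses on each account and blocks proposals that could make them too large.

> **Algorithm 2.** *Input:* plans $e$ with positive weights $w_e$ summing to 1; a set $\mathcal L$ of benchmark losses $\ell:\mathcal X\times\{0,1\}\to[0,1]$; parameters $B,\gamma,\Delta$.
>
> Divide time into epochs of $B$ rounds. At the start of an epoch, put $p_e=w_e/\sum_{e'}w_{e'}$ and set all balances $R(e,j,\ell)$ to 0. In round $t$:
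> 1. A plan $e$ proposing label $v$ on account $j$ is *frozen* if some $\ell\in\mathcal L$ has $R(e,j,\ell)>\Delta$ and $\mathbf 1\{v\ne y\}>\ell(x_t,y)$ for some $y$. The other proposing plans are *active*. Let $q_t$ be the sum of $p_e$ over active plans.
> 2. If $q_t<\gamma$, abstain and put $\theta_t=0$. Otherwise follow the active plan $e$ with probability $p_e/q_t$, and put $\theta_t=\gamma/q_t$.
> 3. For each active $e$, with proposal $(v,j)$, and each $\ell$, add $\theta_t\big(\mathbf 1\{v\ne y_t\}-\ell(x_t,y_t)\big)$ to $R(e,j,\ell)$.
>
> At the end of the epoch, multiply $w_e$ by $2^{G_e/B}$. Here $G_e$ counts the rounds of the epoch in which $e$ was active and the learner abstained.

**Lemma 3.4.** Algorithm 2 has the following properties.

1. For each $\ell\in\mathcal L$,
$$\mathbb E\sum_{t:\ \hat y_t\ne\perp}\big(\mathbf 1\{\hat y_t\ne y_t\}-\ell(x_t,y_t)\big)\le\lceil T/B\rceil\, J(\Delta+1)/\gamma.$$
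2. In every run, a plan with initial weight $w_e$ is active in at most $B\log_2(1/w_e)+2\gamma T$ rounds in which the learner abstains.

*Proof.* A balance can increase only while it is at most $\Delta$, and then by at most 1. So it never exceeds $\Delta+1$. Averaged over the random choice in step 2, the contribution of round $t$ to the sum in property 1 equals the increment of $\gamma^{-1}\sum_{e,j}p_eR(e,j,\ell)$. Each epoch therefore contributes at most $J(\Delta+1)/\gamma$.

For property 2, use $2^z\le1+z$ on $[0,1]$. An epoch of $B'\le B$ rounds multiplies the total weight by at most $1+\sum_ep_eG_e/B\le1+\gamma B'/B$. If $G$ is the number of rounds in question, it follows that $w_e2^{G/B}\le e^{\gamma T/B}$. Taking logarithms gives the bound. ∎

*Proof of Theorem 3.1.* Run Algorithm 2 on the rules $E_\omega$, with $J=1$ and the single constant benchmark $\ell\equiv\eta_+$. Choose

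$$\gamma=\rho^{1/5},\qquad B=\lceil\rho^{-4/5}\rceil\le T,\qquad\Delta=\sqrt{2B\ln(1/\gamma)}.$$

*Misclassification error.* In each round, $f^*$ errs with conditional probability at least $\eta_-$. Lemma 3.4 gives

$$\mathbb E(\mathrm{Mis}_T)\le(\eta_+-\eta_-)T+\frac{2T(\Delta+1)}{B\gamma},$$

which is within the claimed bound.

*Abstention error.* When $E_{\omega^*}$ is active, its balance changes by $\theta_t(\mathbf 1\{f^*(x_t)\ne y_t\}-\eta_+)$. Both $\theta_t$ and the activity of this plan are predictable. By Lemma 3.2, the probability that it is ever frozen in a given epoch is at most $\gamma$. It is active in every clean round in which it is not frozen. Hence

$$\mathbb E(\mathrm{Abs}_T)\le B\,\mathbb E\log_2(1/w_{\omega^*})+3\gamma T=O\big(T\rho^{1/5}\log\tfrac2\rho\big).$$

Taking $\eta_-=\eta_+$ gives one direction of the stated equivalence. Conversely, a learner for RCN of rate $\eta$ can be run on a realizable instance by flipping the labels artificially. Its expected excess error is then $1-2\eta$ times its expected number of true mistakes. ∎

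### 3.2.2 Beyond a Known Noise Rate

The linear term in Theorem 3.1 cannot be reduced.

**Theorem 3.5.** Let $0<\eta_-<\eta_+\le1/2$. Suppose a learner for $\mathcal F_1$ has $\mathbb E(\mathrm{Abs}_T)\le A$ on all instances with RCN of rate $\eta_+$. Then, over instances with RCN of rate $\eta_-$,

$$\sup\ \mathbb E(\mathrm{Mis}_T)\ \ge\ (\eta_+-\eta_-)T-\frac{A}{2\eta_-}.$$

We first show that a learner can be made to depend only on the isomorphism type of what it has seen. Alon, Livni, Malliaris and Moran [ALMM19] use Ramsey's theorem in a similar way for private learning. We need a version that respects the function $\sigma$.

A subset of a pedigree is *closed* if it contains $\sigma(x,u)$ whenever it contains $x,u$ and this value is defined. An *embedding* is an isomorphism onto a closed subset. Embeddings map lineages to lineages. The *free amalgam* of two structures that overlap in a common closed subset is their union, with no additional relations or function values.

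**Theorem 3.6** ([EHN21, Theorem 1.3]). Consider a language of relations and partial functions, where the values of each function are sets of a fixed size. Let $\mathcal K$ be a class of finite structures that is closed under isomorphism, passing to closed subsets, and free amalgams. For all linearly ordered $V,W\in\mathcal K$ and every $k$, there is a linearly ordered $W'\in\mathcal K$ with the following property. Every $k$-coloring of the copies of $V$ in $W'$ is constant on the copies inside some copy of $W$. Here a copy is the image of an order-preserving embedding.

The theorem applies to pedigrees and to strict pedigrees, with one function symbol for each nonzero size of $\sigma(x,u)$. Both classes are clearly preserved by passing to closed subsets.

Now consider a free amalgam $W_1\cup W_2$. Two rivals and a common out-neighbor are pairwise related, so they would all lie in one $W_i$, which is impossible. In the strict case, suppose an arc $x\to u$ of $W_1$ has a common in-neighbor $z\notin W_1$. Then $x,u\in W_1\cap W_2$, so $z\in\sigma(x,u)\subseteq W_1\cap W_2$, a contradiction. Thus strictness is preserved too.

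A *closed tuple* is a sequence of distinct points that form a closed set. Two closed tuples are *isomorphic* if matching their entries in order is an isomorphism.

**Lemma 3.7.** Fix a learner on $\mathcal X_1$, a pedigree $W$ and $\varepsilon>0$. There is a random embedding $\varphi$ of $W$ into $\mathcal X_1$ with the following property. For a closed tuple $(x_1,\dots,x_t)$ in $W$ with $t\le T$, consider the learner's output on

$$\varphi(x_1),y_1,\dots,\varphi(x_{t-1}),y_{t-1},\varphi(x_t).$$

Averaged over $\varphi$, the output probabilities are within $\varepsilon$ of those of a law that depends only on the labels and on the isomorphism type of the tuple. The same holds for strict pedigrees and $\mathcal X_2$.

*Proof.* Let $W^*$ be the disjoint union of $|W|!$ copies of $W$. Order it linearly so that each linear order of $W$ appears on exactly one copy.

Suppose a pedigree in the domain has been linearly ordered. Color each closed subset of size at most $T$ by the table of the learner's output probabilities, rounded down to multiples of $\varepsilon$. The table has an entry for every label sequence and every enumeration of the subset, described as a permutation of its order. The number of colors is bounded in terms of $T$ and $\varepsilon$.

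Apply Theorem 3.6 successively, once for each ordered isomorphism type of such subsets of $W^*$. This gives a copy of $W^*$ in the domain on which the color depends only on the ordered type.

Let $\varphi$ map $W$ onto one of the $|W|!$ copies, chosen uniformly. The order induced on any fixed $t$-tuple is uniform among the $t!$ possibilities. For isomorphic tuples with the same induced order, the output probabilities differ by at most $\varepsilon$. Averaging over the orders proves the lemma. ∎

*Proof of Theorem 3.5.* We construct two instances that look alike. In the first, the target is empty and a constant fraction of the rounds is clean. In the second, the noise is lower and the target is unpredictable.

*Shapes.* Let $K=k_1\cdots k_{t-1}$ be a word over the letters $\mathsf n$ (neutral), $\mathsf d$ (decoy) and $\mathsf p$ (positive). A tuple $(x_1,\dots,x_t)$ of distinct points has *shape* $K$ if

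- it contains no rivals;
- its arcs are exactly the pairs $x_r\to x_s$ with $r<s$ and $k_r\ne\mathsf n$;
- these arcs satisfy $\sigma(x_r,x_s)=\{x_i:i<r,\ k_i=\mathsf p\}$.

Tuples of the same shape are closed and isomorphic. Note that the shape contains no letter for the newest point.

*The pedigree $W^+$.* Let $U$ be a set of $m$ points. Consider words $H$ over $U\cup\{\mathsf d,\mathsf p\}$ in which no element of $U$ is repeated. The points of $W^+$ are those of $U$, together with a point $a_H$ for each such word of length less than $T$. There are no rivals. The arcs are

$$a_H\to u\ \text{ if }u\in U\text{ does not occur in }H,\qquad a_H\to a_{H'}\ \text{ if }H\mathsf d\text{ or }H\mathsf p\text{ is a prefix of }H'.$$

On every arc leaving $a_H$, the value of $\sigma$ is $S(H)=\{a_G:G\mathsf p\text{ is a prefix of }H\}$.

A word $h_1\cdots h_t$ defines a tuple by $x_r=h_r$ if $h_r\in U$, and $x_r=a_{h_1\cdots h_{r-1}}$ otherwise. Its shape is $h_1\cdots h_{t-1}$ with each letter from $U$ replaced by $\mathsf n$. In particular, after the history $H$, the point $a_H$ and a fresh point of $U$ give the same shape.

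*The pedigree $W^-$.* For each word $K$ over $\{\mathsf n,\mathsf d,\mathsf p\}$ of length less than $T$, take two points $b^0_K$ and $b^1_K$. For $j\in\{0,1\}$, the arcs are

$$b^0_K\to b^j_{K'}\ \text{ if }K\mathsf d\text{ is a prefix of }K',\qquad b^1_K\to b^j_{K'}\ \text{ if }K\mathsf p\text{ is a prefix of }K'.$$

On every arc leaving $b^0_K$ or $b^1_K$, the value of $\sigma$ is $S'(K)=\{b^1_G:G\mathsf p\text{ is a prefix of }K\}$. Let $h$ be the set of all points $b^1_K$. Declare distinct non-adjacent points of $h$ to be rivals, with $\sigma=h$.

The in-neighbors of $b^j_K$ in $h$ form the chain $S'(K)$. Hence rivals have no common out-neighbor, and $h$ is a lineage. A word $k_1\cdots k_t$ defines a tuple by $x_r=b^{z_r}_{k_1\cdots k_{r-1}}$, where $z_r=\mathbf 1\{k_r=\mathsf p\}$. Its shape is $k_1\cdots k_{t-1}$.

*A common law for letters and labels.* Put $\pi=(\eta_+-\eta_-)/(1-2\eta_-)\le1/2$. Let $Z\sim\mathrm{Bernoulli}(\pi)$, and let $Y$ be $Z$ flipped with probability $\eta_-$. Then $Y\sim\mathrm{Bernoulli}(\eta_+)$, and

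$$P(Z=0\mid Y=0)\ \ge\ \kappa:=P(Z=0\mid Y=1)=\frac{(1-\pi)\eta_-}{\eta_+}\ \ge\ \frac{\eta_-}{2\eta_+}.$$

Define a random letter $k$ as follows. If $Z=1$, put $k=\mathsf p$. If $Z=0$, put $k=\mathsf n$ with probability $\kappa/P(Z=0\mid Y)$, and $k=\mathsf d$ otherwise. Then the event $\{k=\mathsf n\}$ has probability $\kappa$ and is independent of $Y$.

*The two instances.* Apply Lemma 3.7 to the disjoint union of $W^+$ and $W^-$. All points below are presented through $\varphi$. The words $H$ and $K$ start empty.

- **Rate $\eta_+$.** The target is empty, and $\mathcal D$ gives mass $1-\varepsilon$ uniformly to $U$ and mass $\varepsilon$ uniformly to $W^+\setminus U$. With probability $\kappa$ the adversary declares the round clean, puts $k_t=\mathsf n$ and appends the drawn point to $H$. Otherwise it injects $a_H$ and observes $y_t$. It then draws $k_t$ from the law of $k$ given $k\ne\mathsf n$ and $Y=y_t$, and appends $k_t$ to $H$.
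- **Rate $\eta_-$.** The target is $h$, and $\mathcal D$ is uniform on $W^-$. The adversary draws $z_t\sim\mathrm{Bernoulli}(\pi)$, injects $b^{z_t}_K$ and observes $y_t$. It then draws $k_t$ from the law of $k$ given $(Z,Y)=(z_t,y_t)$, and appends $k_t$ to $K$.

The first adversary gives up, and plays arbitrarily, if a clean point repeats or falls outside $U$. This has probability at most $T^2/m+\varepsilon T$. For the rest of the proof, $o(1)$ refers to $\varepsilon\to0$ and $m\to\infty$ with $T$ fixed.

Up to this failure event, the pairs $(k_t,y_t)$ are i.i.d. copies of $(k,Y)$ in both instances. The play inside the pedigree is independent of $\varphi$ and of the learner's randomness. By Lemma 3.7, the learner's output in round $t$, conditionally on this play, therefore follows one law $\lambda_t=\lambda(\cdot\mid k_{<t},y_{<t})$ in both instances, up to $\varepsilon$. Put $\tau=\sum_t\mathbb E\lambda_t(\perp)$.

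*Abstention error.* In the first instance, each round is clean with probability $\kappa$, independently of $\lambda_t$. Thus $A\ge\kappa\tau-o(1)$.

*Misclassification error.* In the second instance, the true label $z_t$ is independent of $\lambda_t$ and takes each value with probability at least $\pi$. A prediction that differs from $z_t$ has expected excess loss $1-2\eta_-$. Thus

$$\mathbb E(\mathrm{Mis}_T)\ge(1-2\eta_-)\pi(T-\tau)-o(1)=(\eta_+-\eta_-)(T-\tau)-o(1).$$

The convention of [Hei25] subtracts a further $\eta_-\tau+o(1)$. In either case the result is at least $(\eta_+-\eta_-)T-\eta_+\tau-o(1)$. Finally,

$$\eta_+\tau\le\frac{2\eta_+^2A}{\eta_-}+o(1)\le\frac{A}{2\eta_-}+o(1).$$

Some value of $\varphi$ attains the average, which proves the theorem. ∎

**Corollary 3.8.** Let $0\le\eta_-<\eta_+\le1/2$, and consider all instances in which $\eta$ takes values in $[\eta_-,\eta_+]$. Among learners with sublinear abstention error, the optimal worst-case misclassification error for $\mathcal F_1$ is $(\eta_+-\eta_-)T+o(T)$. No realizably learnable class has a larger coefficient of $T$. For Massart noise the price is thus exactly $\eta_+$ per round.

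*Proof.* Combine Theorems 2.4, 3.1 and 3.5. If $\eta_-=0$, apply Theorem 3.5 with arbitrarily small positive lower rates. ∎

In particular, $\mathcal F_1$ is not learnable under any Tsybakov condition that permits a positive constant flip probability.

### 3.2.3 Beyond Massart and Tsybakov Noise

The attack above leaves decoys behind. A decoy has arcs to later positive points without being recorded as their ancestor, and strictness forbids this. We show that strictness is enough to tolerate benign noise, but not arbitrary labels.

**Theorem 3.9.** The class $\mathcal F_2$ has the following two properties.

1. A single learner achieves $\mathbb E(\mathrm{Mis}_T)+\mathbb E(\mathrm{Abs}_T)=\tilde O(T^{49/50})$ on all instances with benign noise.
2. Every learner satisfies $\sup\mathbb E(\mathrm{Mis}_T)+\sup\mathbb E(\mathrm{Abs}_T)\ge T/2$, where both suprema are over agnostic instances with deterministic labels.

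*Proof of part 2.* Build $W^+$ as before, but without the letter $\mathsf d$. Now $N^-(a_H)=S(H)$, and each point of $S(H)$ has an arc to every out-neighbor $u$ of $a_H$. Moreover, $S(H)\cup\{a_H,u\}$ is a lineage. So this pedigree is strict, and we embed it into $\mathcal X_2$ by Lemma 3.7.

In the first instance, $\mathcal D$ is as before, the points of $U$ have label 0, and all points $a_H$ have label 1. In each round the adversary tosses a fair coin. It either requests a clean point and appends it to $H$, or injects $a_H$ and appends $\mathsf p$.

For the second instance, sample this whole process in advance and replay it using only injections. The points $a_H$ that occur form a lineage. Taking it as the target makes the instance realizable.

Up to the same failure event as before, the learner's view has the same law in both instances. Up to $\varepsilon$, its output in round $t$ is independent of the coin of that round. With $\tau$ defined as before, the first instance has expected abstention error at least $\tau/2-o(1)$. The second has at least $(T-\tau)/2-o(1)$ expected mistakes. Adding the two bounds proves the claim. ∎

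For part 1 we need two structural facts. In $\mathcal X_2$ every lineage is a chain, and its initial segments are again lineages.

**Lemma 3.10.** The following hold in $\mathcal X_2$.

1. If $x\to u$, then $N^-(x)\cap N^-(u)$ is a lineage. If $x,x'$ are distinct and non-adjacent, then $N^+(x)\cap N^+(x')$ contains no arc.
2. For lineages $f$ and $g$, the set $f\cap g$ consists of an initial segment of $g$ and at most one further point.

*Proof.* The set $N^-(x)\cap N^-(u)=\sigma(x,u)$ is an initial segment of the lineage $\sigma(x,u)\cup\{x,u\}$. In particular, any two common in-neighbors of the ends of an arc are adjacent. This proves the first statement.

For the second, assume $|f\cap g|\ge2$, and let $x\to u$ be the last two points of $f\cap g$. In both $f$ and $g$, the predecessors of $x$ are exactly $\sigma(x,u)$. ∎

*Proof of Theorem 3.9, part 1.* We may assume $T$ is large. Put $M=\lceil T^{1/50}\rceil$ and

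$$\gamma=M^{-1},\quad b=M^4,\quad\varepsilon=M^{-9},\quad B=M^{22},\quad J=9M^{18},\quad\Delta=\sqrt{10\,b\ln(T+1)}.$$

We run Algorithm 2 with the benchmarks $\ell_f(x,y)=\mathbf 1\{f(x)\ne y\}$ for $f\in\mathcal F_2$. We first describe a *reference plan* that knows the instance and the clean rounds. We then show that it can be reproduced from short advice. Let $E_{\omega^*}$ be the rule that Lemma 3.3 provides from Theorem 2.4.

*Landmarks.* The reference plan is silent until $n$ clean points have arrived. We call these points *landmarks*. An interval of a lineage is a difference of two lineages, so these intervals form a class of bounded VC dimension. By the $\varepsilon$-net theorem [BEHW89], we can choose $n=O(\varepsilon^{-3}\log T)$ so that the following event $\mathcal E$ has probability at least $1-1/T$: every such interval of $\mathcal D$-mass greater than $\varepsilon^3$ contains a landmark.

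*Parts and obstacles.* The plan maintains a partition of $\mathcal X_2$ into parts of levels 0, 1 and 2. Each part of level 2 comes with a lineage $g$ containing it. The landmarks in $g$ cut the remaining points of $g$ into intervals, called *gaps*. Initially, the set $f^*$ is a part of level 2 with $g=f^*$, and its complement is a part of level 0.

Each part $P$ has one open account. Its *list* is the sequence of points proposed on that account. The *obstacles* of $P$ are the following sets.

- At levels 0 and 1: the sets $P\cap N^-(x)$ for $x$ in the list, and the sets $P\cap N^+(x)\cap N^+(x')$ for distinct non-adjacent $x,x'$ in the list.
- At level 2: the intersections of $P$ with those gaps that contain a point of the list.

In round $t$, the plan is silent if $E_{\omega^*}$ abstains or $x_t$ lies in an obstacle. Otherwise it proposes $f^*(x_t)$ on the open account of the part containing $x_t$.

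Afterwards, if this part has level $i\le1$ and an obstacle of mass greater than $\varepsilon^{i+1}$, one such obstacle is split off as a new part of level $i+1$. Both pieces receive new accounts. An account is also replaced when its list reaches $b$ entries, and all accounts are replaced at the start of an epoch.

We check that every new part of level 2 lies in a lineage. A part of level 1 is contained in a set of one of two kinds, and Lemma 3.10 applies to both.

- If it lies in $N^+(x)\cap N^+(x')$ with $x,x'$ distinct and non-adjacent, it contains no arc. All its obstacles are then empty.
- If it lies in some $N^-(z)$, its obstacles $P\cap N^+(x)\cap N^+(x')$ are empty, since a point $u$ in one of them would give the arc $u\to z$ inside $N^+(x)\cap N^+(x')$. Each other obstacle lies in a lineage $N^-(x)\cap N^-(z)$, which we take as $g$.

*Counting.* The parts created at a given level are disjoint when created. So at most $\varepsilon^{-1}$ parts of level 1 and $\varepsilon^{-2}$ parts of level 2 are ever split off. An epoch therefore uses at most $B/b+8\varepsilon^{-2}=J$ accounts.

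Each part has at most $b^2$ obstacles. On $\mathcal E$, the total mass of all obstacles before any round is at most

$$b^2\big(\varepsilon+\varepsilon^{-1}\varepsilon^2+2\varepsilon^{-2}\varepsilon^3\big)=4b^2\varepsilon.\tag{1}$$

*Advice.* The reference plan can be executed from the points $x_1,x_2,\dots$ alone, given

- the word $\omega^*$;
- the rounds and true labels of the landmarks;
- for each split, its round and the rounds of the one or two points defining the obstacle.

Indeed, $E_{\omega^*}$ tells whether a point to be proposed lies in $f^*$, and all other memberships can be read off from arcs.

We give Algorithm 2 one plan for each possible advice. Such a plan falls silent if its instructions become meaningless or call for more than $J$ accounts in an epoch. The last two items have $\exp(O(n\log T))$ possible values, and we divide each weight $w_\omega$ equally among them. The plan $e^*$ that reproduces the reference plan then satisfies

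$$\mathbb E\log_2(1/w_{e^*})=\tilde O(\sqrt T+\varepsilon^{-3}).\tag{2}$$

*Freezing is rare.* Fix a point $u$ and a round $t$. We claim that the following event has probability at most $1/T$: before round $t$, the point $u$ lies in no obstacle, yet a proposal of the reference plan at $u$ would be frozen.

On this event, some $f$ with $f(u)\ne f^*(u)$ has balance greater than $\Delta$ on the open account of the part containing $u$. This balance is

$$\sum_s\theta_s\,\mathbf 1\{e^*\text{ active in round }s\}\,\mathbf 1\{f(x_s)\ne f^*(x_s)\}\,\zeta_s,\tag{3}$$

where $s$ runs over the at most $b$ rounds of the account. Here $\zeta_s=1$ if the label was flipped, and $\zeta_s=-1$ otherwise. Since the noise is benign, $\zeta_s$ has nonpositive conditional mean.

The hypothesis $f$ may depend on the noise. We show that the rounds of the account with $x_s\in f$ are nevertheless given by one of few predictable rules.

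*Levels 0 and 1.* Here $f^*$ vanishes on the part, so $u\in f$. As $u$ lies in no obstacle, it has no arc to a point of the list. Hence every list point in $f$ equals $u$ or has an arc to $u$. Let $r'$ be the last round of the account with $x_{r'}\in f\setminus\{u\}$, or 0 if there is none.

Consider an earlier round $s$ of the account with $x_s\to u$ and $x_s\ne x_{r'}$. The points $x_s$ and $x_{r'}$ are adjacent, since $u$ lies in no obstacle. The arc is $x_s\to x_{r'}$, since $x_{r'}$ lay in no obstacle when it was proposed. Therefore $x_s\in\sigma(x_{r'},u)\subseteq f$. On the rounds of the account we conclude that

$$x_s\in f\iff x_s=u\ \text{ or }\ (s\le r'\text{ and }x_s\to u).$$

*Level 2.* By Lemma 3.10, $f\cap g$ is an initial segment of $g$ together with at most one point. Let $z$ be the last landmark in this segment, if there is one. The rest of the segment lies in one gap, and the list has at most one entry in each gap. So there are rounds $r_1,r_2$ such that, on the rounds of the account,

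$$x_s\in f\iff x_s=z\ \text{ or }\ x_s\to z\ \text{ or }\ \big(s\ge r_i\text{ and }x_s=x_{r_i}\text{ for some }i\in\{1,2\}\big).$$

Any of $z,r_1,r_2$ may be absent, and $z$ is specified by the round in which it arrived.

In both cases $f^*$ is constant on the part. The rounds contributing to (3) are thus specified by the first round of the account and at most three further indices. For each fixed choice of these indices, the resulting selection is predictable. Lemma 3.2 and a union bound give probability at most $(T+1)^4e^{-\Delta^2/(2b)}\le1/T$, as claimed.

A clean point is independent of the past, so we may average this bound over $u\sim\mathcal D$. The expected number of clean rounds in which $e^*$ is frozen is therefore at most 1.

*Abstention error.* In a clean round, $e^*$ is active unless the point is among the first $n$ clean points, lies in an obstacle, or meets a frozen proposal. By Lemma 3.4, (1) and (2),

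$$\mathbb E(\mathrm{Abs}_T)\le n+T\,P(\mathcal E^c)+4b^2\varepsilon T+1+B\cdot\tilde O(\sqrt T+\varepsilon^{-3})+2\gamma T=\tilde O(M^{49}).$$

*Misclassification error.* Lemma 3.4 with the benchmark $\ell_{f^*}$ gives

$$\mathbb E(\mathrm{Mis}_T)\le\lceil T/B\rceil\, J(\Delta+1)/\gamma=\tilde O(M^{28+18+2+1})=\tilde O(M^{49}).\qquad∎$$

# 4 Conclusion

## 4.1 Next Steps

- **The middle of the hierarchy.** We have not separated RCN of unknown rate, Massart noise and benign noise from one another. They may define the same learnable classes.
- **A characterization.** Our two classes were built for the separations. A combinatorial description of the classes that tolerate Massart or agnostic noise remains to be found.
- **Rates.** The exponents $1/5$ and $49/50$ are unlikely to be optimal, and Algorithm 2 is not computationally efficient.
- **Weaker adversaries.** Our lower bounds use both adaptivity and the learner's ignorance of $\mathcal D$. They do not apply to oblivious injections, or to the known marginal assumed in the noisy part of [Hei25].

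## 4.2 Conclusion

Under adaptive injections, the noise model determines which classes can be learned. Noise of a known constant rate is harmless for every class. If the rate is known only up to an interval, the width of that interval is exactly the worst-case excess error per round among realizably learnable classes. Even a class that tolerates all benign noise can fail to be agnostically learnable. Both separations occur in VC dimension 2.
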